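# Finitely dominated controls for extrapolated affine-convex feasibility algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrapolation algorithm of Bauschke, Combettes, and Kruk finds a common point of countably many closed affine subspaces and convex sets in a Hilbert space. Its weak convergence was established for controls in which every set has a bounded waiting time. We extend that theorem to a condition which links the control to the geometry of the sets and which allows unbounded waiting times, vanishing weights, and vanishing relaxations. As in the original theorem, the relaxations stay away from 2 and the operators have a demiclosedness property. For affine families, and more generally under a quasi-relative interior qualification or in finite dimension, it is enough that the activity of every set of indices be dominated by that of a finite subset. When finitely many subspaces are designated for extrapolation, this property is also necessary for the weak convergence of all admissible orbits on all affine families.

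## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $(S_i)_{i\in I}$ is a countable family of closed convex subsets of $\mathcal H$ with nonempty intersection. We consider methods that solve the problem

$$\text{find } x\in S=\bigcap_{i\in I}S_i \tag{1.1}$$

while activating finitely many sets at a time; see [4, 12] for background. If $P_i$ denotes the projector onto $S_i$, the prototype is

$$x_{n+1}=P_{\mathrm i(n)}x_n, \tag{1.2}$$

and a basic question is which rules of activation guarantee weak convergence. Three kinds of answers are available.

The first kind bounds the waiting time of each set. It goes back to Browder [9] and was combined with Pierra's extrapolation [18] in [12, 13]. Bauschke, Combettes, and Kruk [6] took further advantage of the affine subspaces in the family through the recursion

$$x_{n+1}=x_n+\rho_n\Big(z_n+\mu_n\Big(P_{\mathrm i(n)}\sum_{i\in I_n}\omega_{i,n}T_{i,n}z_n-z_n\Big)-x_n\Big),\quad\text{where}\quad z_n=P_{\mathrm i(n)}x_n. \tag{1.3}$$

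Here $S_{\mathrm i(n)}$ is affine, $I_n$ is a finite block, $T_{i,n}$ is a $\mathfrak T$-class operator with fixed point set $S_i$, and $\mu_n$ is an extrapolation parameter, which may be unbounded. Their main result [6, Theorem 3.3] gives weak convergence to a point in $S$ when

$$(\forall i\in I)(\exists M_i\geq1)(\forall n\in\mathbb N)\quad i\in\bigcup_{k=n}^{n+M_i-1}\{\mathrm i(k)\}\cup I_k. \tag{1.4}$$

It also requires a demiclosedness property, the bound $\sup_n\rho_n<2$, and positive lower bounds on the relaxations and on the weight of a largest residual.

The second kind allows any order, but only finitely many sets with a special geometry. Amemiya and Ando [2] proved that (1.2) converges weakly for finitely many vector subspaces. Dye and Reich [15] obtained this conclusion for finitely many convex sets with a common weak internal point, and for three arbitrary convex sets.

The third kind concerns finitely many sets in finite dimension. Aharoni and Censor [1] showed that block-iterative projections then converge to a solution under the weight condition

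$$(\forall i\in I)\quad\sum_{n\in\mathbb N}\omega_{i,n}=+\infty. \tag{1.5}$$

See [17] for outer projections, [10] for continuous $\mathfrak T$-class operators, and [11] for an extrapolated variant under further assumptions. In Hilbert space, small weights are studied in [4, 19], products of countably many projectors under periodicity-type rules in [16], and random activation in [14].

Our goal is a convergence theorem for (1.3) that joins these three lines of work. Say that a set of indices $G$ *dominates* a set $E$ if, on every interval of iterations, the activity of $E$ is at most a constant times one plus the activity of $G$. Condition (1.4) makes every single index dominate $I$. We shall mostly need much less, namely that

$$\text{every set of indices is dominated by one of its finite subsets.} \tag{1.6}$$

The main result, Theorem 3.4, keeps the demiclosedness property and the bound $\sup_n\rho_n<2$. It has the following consequences.

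- For arbitrary convex sets, with the other hypotheses of [6] in force and every set activated infinitely often, the iterations that involve only a fixed finite family of affine subspaces need not be counted in (1.4). This contains both [6, Theorem 3.3(vi)] and the Amemiya–Ando theorem for projectors (Corollary 3.6).
- For affine families, for families satisfying a quasi-relative interior qualification, and for all families in finite dimension, (1.6) implies weak convergence. Since (1.6) is automatic when $I$ is finite, this extends the Aharoni–Censor theorem to (1.3) and, under the qualification, to infinite dimension (Corollaries 3.7 and 3.8).
- If finitely many subspaces are designated for extrapolation, then (1.6) characterizes the controls for which all admissible orbits on all affine families converge weakly (Corollary 4.2).

We do not obtain convergence under arbitrary control for general convex sets in infinite dimension. In particular, the three-set theorem of [15] is not among our corollaries.

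Section 2 contains an estimate for one extrapolated step and introduces the qualification. The main theorem and its special cases are in section 3. Necessity is treated in section 4.

## 2 $\mathfrak T$-class operators and balanced subfamilies

**Definition 2.1** [5], [6, Proposition 2.3] An operator $T\colon\mathcal H\to\mathcal H$ belongs to $\mathfrak T$ if

$$(\forall x\in\mathcal H)(\forall y\in\operatorname{Fix}T)\quad\|Tx-x\|^2\leq\langle y-x\mid Tx-x\rangle. \tag{2.1}$$

Projectors, firmly nonexpansive operators, and subgradient projectors are in $\mathfrak T$ [6, Proposition 2.2]. The first two items below are the computations behind [6, Theorem 2.8]. The third one deals with points that satisfy only some of the constraints.

**Proposition 2.2** *Let $A$ be a closed affine subspace, let $(T_i)_{i\in F}$ be a finite family in $\mathfrak T$, and let $(\omega_i)_{i\in F}$ be nonnegative numbers with sum 1. Fix $x\in\mathcal H$ and set*

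$$z=P_Ax,\quad r_i=T_iz-z,\quad v=P_A\Big(z+\sum_{i\in F}\omega_ir_i\Big)-z,\quad\sigma=\sum_{i\in F}\omega_i\|r_i\|^2.$$

*Let $\mu>0$ satisfy $\mu\|v\|^2\leq\sigma$, and set $h=z+\mu v-x$ and $g=\|z-x\|^2+\mu\sigma$. Then*

(i) $\|h\|^2\leq g$.

(ii) *If $y\in A\cap\bigcap_{i\in F}\operatorname{Fix}T_i$, then $\langle y-x\mid h\rangle\geq g$.*

(iii) *If $D\subset F$ and $y\in A\cap\bigcap_{i\in F\smallsetminus D}\operatorname{Fix}T_i$, then*

$$\langle y-x\mid h\rangle\geq-\|y-x\|\sqrt{g\,\min\Big\{1,\mu\sum_{i\in D}\omega_i\Big\}}. \tag{2.2}$$

*Proof.* Set $U=A-A$. Then $v=P_U\sum_{i\in F}\omega_ir_i$ and $z-x\in U^\perp$.

(i): We have $\|h\|^2=\|z-x\|^2+\mu^2\|v\|^2\leq g$.

(ii): For every $y\in A$ we have $y-z\in U$, and therefore

$$\langle y-x\mid h\rangle=\|z-x\|^2+\mu\sum_{i\in F}\omega_i\langle y-z\mid r_i\rangle. \tag{2.3}$$

Now apply (2.1).

(iii): By (2.1), the terms of (2.3) with $i\notin D$ are nonnegative. Since $\|y-z\|\leq\|y-x\|$, the Cauchy–Schwarz inequality gives

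$$\langle y-x\mid h\rangle\geq-\|y-x\|\,\mu\sum_{i\in D}\omega_i\|r_i\|\geq-\|y-x\|\sqrt{\mu\sum_{i\in D}\omega_i}\,\sqrt g.$$

In addition, (i) gives $\langle y-x\mid h\rangle\geq-\|y-x\|\sqrt g$. $\square$

For $J\subset I$, set $S_J=\bigcap_{i\in J}S_i$, with $S_\varnothing=\mathcal H$. Let $C$ be a convex set. A point $s\in C$ is in the quasi-relative interior $\operatorname{qri}C$ if $\overline{\operatorname{cone}}\,(C-s)$ is a vector subspace [8]. We call $s\in C$ an *internal point* of $C$ if, for every $y\in C$, there exists $t>0$ such that $s+t(s-y)\in C$. This is the notion of a weak internal point used in [15].

**Definition 2.3** A set $J\subset I$ is *balanced* if $\overline{\operatorname{cone}}\,(S_J-S)$ is a vector subspace.

**Proposition 2.4** *A set $J\subset I$ is balanced in each of the following cases.*

(i) $J=I$.

(ii) *$S$ contains an internal point of $S_J$. This holds in particular if one of the following is satisfied.*

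  (a) *$S_J$ is affine, e.g., $J=\varnothing$.*

  (b) *The sets $(S_i)_{i\in J}$ are symmetric about one point of $S$.*

  (c) *$S$ meets the interior of the intersection of the nonaffine sets in $(S_i)_{i\in J}$.*

  (d) *$J$ is finite and some point of $S$ is internal to each of the sets $(S_i)_{i\in J}$.*

(iii) *$S_J=A\cap B$, where $A$ is a closed affine subspace of finite codimension, $B$ is convex, and $S\cap\operatorname{qri}B\neq\varnothing$.*

*Proof.* The closed convex cone $C=\overline{\operatorname{cone}}\,(S_J-S)$ contains $S-S$. It is therefore a vector subspace as soon as $s-S_J\subset C$ for one point $s\in S$. This proves (i) and (ii); cases (a)–(d) follow from the definition of an internal point.

(iii): Take $s\in S\cap\operatorname{qri}B$, set $Q=\operatorname{cone}(B-s)$, and write $A-s=\ker L$, where $L\colon\mathcal H\to\mathbb R^m$ is bounded and linear. The convex set $L(Q)$ is dense in the finite-dimensional space $L(\overline Q)$, hence equal to it. Choose $u_1,\dots,u_l\in Q$ whose images are the vectors of a basis of this space and their opposites.

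Let $y\in S_J$. Then $s-y\in\overline Q\cap\ker L$, so there is a sequence $(q_k)$ in $Q$ with $q_k\to s-y$ and $Lq_k\to0$. We can write $-Lq_k=\sum_jt_{j,k}Lu_j$ with $0\leq t_{j,k}\to0$. The points $q_k+\sum_jt_{j,k}u_j$ lie in $Q\cap\ker L=\operatorname{cone}(S_J-s)$ and converge to $s-y$. Thus $s-y\in C$. $\square$

## 3 Extrapolation under dominated controls

Let $I'$ be a nonempty subset of $I$ such that the sets $(S_i)_{i\in I'}$ are closed affine subspaces. These are the subspaces designated for extrapolation. One of them may be $\mathcal H$, and other sets of the family may be affine as well.

### 3.1 Algorithm and clocks

**Algorithm 3.1** Let $x_0\in\mathcal H$. For every $n\in\mathbb N$, obtain $x_{n+1}$ from $x_n$ as follows.

① $\mathrm i(n)\in I'$ and $z_n=P_{\mathrm i(n)}x_n$.

② $I_n$ is a nonempty finite subset of $I$, and $\Lambda_n=\{\mathrm i(n)\}\cup I_n$ is the set of *activated* indices.

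③ $(\forall i\in I_n)$ $r_{i,n}=T_{i,n}z_n-z_n$, where $T_{i,n}\in\mathfrak T$, $\operatorname{Fix}T_{i,n}=S_i$, and $T_{i,n}=P_i$ if $i\in I'$.

④ $(\omega_{i,n})_{i\in I_n}$ are nonnegative numbers with sum 1.

⑤ $v_n=P_{\mathrm i(n)}\big(z_n+\sum_{i\in I_n}\omega_{i,n}r_{i,n}\big)-z_n$ and $\sigma_n=\sum_{i\in I_n}\omega_{i,n}\|r_{i,n}\|^2$.

⑥ $\mu_n>0$, $\mu_n\|v_n\|^2\leq\sigma_n$, and $0<\rho_n<2$.

⑦ $x_{n+1}=x_n+\rho_n(z_n+\mu_nv_n-x_n)$.

This is the algorithm of [6], in the form of [6, Algorithm 3.5], without the lower bound on the weight of a largest residual. The value $\mu_n=1$ is always allowed. We put $r_{\mathrm i(n),n}=0$, which agrees with ③, and

$$\gamma_n=\rho_n\big(\|z_n-x_n\|^2+\mu_n\sigma_n\big),\qquad(\forall i\in\Lambda_n)\quad\xi_{i,n}=\sqrt{\|z_n-x_n\|^2+\|r_{i,n}\|^2}. \tag{3.1}$$

The orbits covered by [6, Theorem 3.3(vi)] satisfy

$$(\exists\,\varepsilon\in\left]0,1\right])(\forall n\in\mathbb N)\quad\rho_n\geq\varepsilon,\quad\mu_n\geq\varepsilon,\quad\sigma_n\geq\varepsilon\max_{i\in I_n}\|r_{i,n}\|^2. \tag{3.2}$$

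Indeed, in the notation of that paper $\mu_n=\kappa_n(x_n)L_n$ with $L_n\geq1$, so (3.2) follows from [6, Condition 3.2(i) and Equation (3.2)].

We measure the activity of a set $D\subset I$ at iteration $n$ in two ways:

$$\theta_n(D)=\begin{cases}\rho_n,&\text{if }\mathrm i(n)\in D;\\ \rho_n\min\big\{1,\mu_n\sum_{i\in D\cap I_n}\omega_{i,n}\big\},&\text{otherwise,}\end{cases}\qquad\nu_n(D)=\begin{cases}1,&\text{if }D\cap\Lambda_n\neq\varnothing;\\0,&\text{otherwise.}\end{cases} \tag{3.3}$$

A *clock* $(\tau_n)_{n\in\mathbb N}$ of an orbit is either the *weighted clock* $(\theta_n)_{n\in\mathbb N}$ or, provided that (3.2) holds, the *counting clock* $(\nu_n)_{n\in\mathbb N}$. The latter depends only on the control $(\mathrm i(n),I_n)_{n\in\mathbb N}$.

In both cases $\tau_n$ is an increasing subadditive set function with values in $[0,2]$. Moreover, $\tau_n(D)=\tau_n(D\cap\Lambda_n)$, $\tau_n(\varnothing)=0$, and there exists $\alpha>0$ such that

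$$(\forall n\in\mathbb N)\quad\theta_n\leq2\tau_n\quad\text{and}\quad(\forall i\in\Lambda_n)\quad\tau_n(\{i\})\,\xi_{i,n}^2\leq\alpha\gamma_n. \tag{3.4}$$

One can take $\alpha=1$ for the weighted clock and $\alpha=\varepsilon^{-3}$ for the counting clock. An *interval* is a finite set $\Delta$ of consecutive nonnegative integers, and we write $\tau(D,\Delta)=\sum_{n\in\Delta}\tau_n(D)$.

**Definition 3.2** Let $G$ and $E$ be subsets of $I$. Then $G$ *dominates* $E$ if there exists $c>0$ such that

$$\tau(E,\Delta)\leq c\big(1+\tau(G,\Delta)\big)\quad\text{for every interval }\Delta. \tag{3.5}$$

The clock is *finitely dominated* if every $D\subset I$ is dominated by a finite subset of $D$.

### 3.2 Convergence analysis

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. A set is boundedly compact if its intersection with every closed ball is compact. The following condition bears on a given orbit of Algorithm 3.1 and on one of its clocks.

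**Condition 3.3**

(i) $\sup_{n\in\mathbb N}\rho_n<2$.

(ii) If $i\in I\smallsetminus I'$ and $(p_k)_{k\in\mathbb N}$ is a strictly increasing sequence such that $i\in\bigcap_kI_{p_k}$, $z_{p_k}\rightharpoonup y$, and $r_{i,p_k}\to0$, then $y\in S_i$.

(iii) There is a boundedly compact, possibly empty, set $K\subset\mathcal H$ with the following property. For every $D\subset I$ there exist sets $G\subset D\subset E\subset I$ such that $G$ is finite, $G$ dominates $E$, and

$$I\smallsetminus E\ \text{ is balanced}\qquad\text{or}\qquad S_{I\smallsetminus D}\subset K. \tag{3.6}$$

Item (ii) is [6, Condition 3.2(iii)]. In item (iii), the case $D=\varnothing$ is always settled by $G=E=\varnothing$ and Proposition 2.4(i). Our main result is the following.

**Theorem 3.4** *Let $(x_n)_{n\in\mathbb N}$ be an orbit of Algorithm 3.1 and let $(\tau_n)_{n\in\mathbb N}$ be one of its clocks. Then*

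(i) $(\forall s\in S)(\forall n\in\mathbb N)\ \|x_{n+1}-s\|\leq\|x_n-s\|$.

(ii) $\sum_{n\in\mathbb N}(2-\rho_n)\gamma_n<+\infty$ *and* $(\forall n\in\mathbb N)\ \|x_{n+1}-x_n\|^2\leq2\gamma_n$.

(iii) *If Condition 3.3 holds, then $(x_n)_{n\in\mathbb N}$ converges weakly to a point $x$.*

(iv) *In the setting of (iii), $x\in S_i$ for every $i\in I$ such that $\sum_{n\in\mathbb N}\tau_n(\{i\})=+\infty$.*

*Proof.* (i)&(ii): Proposition 2.2(i)&(ii) give $\|x_{n+1}-x_n\|^2\leq\rho_n\gamma_n$ and, for every $s\in S$, $\langle s-x_n\mid x_{n+1}-x_n\rangle\geq\gamma_n$. Hence

$$\|x_{n+1}-s\|^2\leq\|x_n-s\|^2-(2-\rho_n)\gamma_n,$$

and both claims follow.

(iii): By (ii) and Condition 3.3(i),

$$\Gamma_p=\sum_{n\geq p}\gamma_n\to0\quad\text{and}\quad x_{n+1}-x_n\to0. \tag{3.7}$$

Let $X$ be a closed ball of the separable space $\overline{\operatorname{span}}\{x_n\}_{n\in\mathbb N}$ that contains the orbit. With the weak topology, $X$ is compact and metrizable, say by a metric $\mathsf d$. Open subsets of $X$ are understood in this topology. The set $W$ of weak cluster points of the orbit is a nonempty closed subset of $X$. We must show that it is a singleton, and we proceed in five steps.

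*Step 1: an estimate on intervals.* Let $E\subset I$, let $y\in S_{I\smallsetminus E}$, and set $\beta(y)=\sup_n\|x_n-y\|$. Then

$$(\forall n\in\mathbb N)\quad\langle y-x_n\mid x_{n+1}-x_n\rangle\geq-\beta(y)\sqrt{\theta_n(E)\gamma_n}.$$

This follows from Proposition 2.2(i) if $\mathrm i(n)\in E$, and from Proposition 2.2(iii) otherwise. Expand $\|x_{n+1}-y\|^2$ and sum over $\Delta=\{p,\dots,q-1\}$. Using (ii), (3.4), and the Cauchy–Schwarz inequality, we obtain

$$\|x_q-y\|^2\leq\|x_p-y\|^2+2\beta(y)\sqrt{2\,\tau(E,\Delta)\,\Gamma_p}+2\Gamma_p. \tag{3.8}$$

*Step 2: violated constraints have locally finite activity.* Let $w\in X$ and $i\in I$ be such that $w\notin S_i$. We claim that $w$ has an open neighborhood $V$ such that

$$\sum_{n\,:\,x_n\in V}\tau_n(\{i\})<+\infty. \tag{3.9}$$

By (3.4) and (3.7), it is enough to find $\eta>0$ such that $\xi_{i,n}\geq\eta$ for all large $n$ with $i\in\Lambda_n$ and $\mathsf d(x_n,w)<\eta$. If there is no such $\eta$, then there is a strictly increasing sequence $(p_k)$ with $i\in\Lambda_{p_k}$, $x_{p_k}\rightharpoonup w$, and $\xi_{i,p_k}\to0$. Thus $z_{p_k}\rightharpoonup w$ and $r_{i,p_k}\to0$. If $i\in I'$, then $S_i\ni z_{p_k}+r_{i,p_k}\rightharpoonup w$, so $w\in S_i$. If $i\notin I'$, then Condition 3.3(ii) gives $w\in S_i$. Both conclusions are false, and the claim follows.

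*Step 3: local cones.* Let $V\subset X$ be open. A *passage* in $V$ is a sequence of pairs of integers $p_k\leq q_k$ such that $p_k\to+\infty$ and $x_n\in V$ whenever $p_k\leq n<q_k$. Define

$$Y(V)=\Big\{u\in\mathcal H\ \Big|\ \varliminf_{k}\,\langle x_{q_k}-x_{p_k}\mid u\rangle\geq0\text{ for every passage in }V\Big\}. \tag{3.10}$$

The set $Y(V)$ is a convex cone. It is closed because the orbit is bounded, and hence it is weakly closed. Furthermore, $V'\subset V$ implies $Y(V)\subset Y(V')$.

Let $w\in W$, set $D=\{i\in I\mid w\notin S_i\}$, and take $G$ and $E$ as in Condition 3.3(iii). Since $G$ is a finite subset of $D$, Step 2 provides an open neighborhood $V_w$ of $w$ such that $\sum_{n:\,x_n\in V_w}\tau_n(G)<+\infty$. Consider a passage in $V_w$. By (3.5), the numbers $\tau(E,\{p_k,\dots,q_k-1\})$ are bounded, so (3.8) yields

$$(\forall y\in S_{I\smallsetminus E})\quad\varlimsup_k\big(\|x_{q_k}-y\|^2-\|x_{p_k}-y\|^2\big)\leq0.$$

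For $s\in S$, the sequence $(\|x_n-s\|)_{n\in\mathbb N}$ converges, and

$$2\langle x_{q_k}-x_{p_k}\mid y-s\rangle=\big(\|x_{q_k}-s\|^2-\|x_{p_k}-s\|^2\big)-\big(\|x_{q_k}-y\|^2-\|x_{p_k}-y\|^2\big).$$

Therefore $\overline{\operatorname{cone}}\,(S_{I\smallsetminus E}-S)\subset Y(V_w)$.

Now fix $s\in S$ for the rest of the proof. We have $w\in S_{I\smallsetminus D}\subset S_{I\smallsetminus E}$. If $w\notin K$, then (3.6) forces $I\smallsetminus E$ to be balanced. Consequently,

$$(\forall w\in W)\quad w-s\in Y(V_w)\qquad\text{and}\qquad(\forall w\in W\smallsetminus K)\quad s-w\in Y(V_w). \tag{3.11}$$

*Step 4: exit points.* Suppose from now on that $W$ is not a singleton. We claim that, if $V$ is open and $w\in W\cap V$, then

$$(\exists\,w'\in W\cap V)\quad w'\neq w\quad\text{and}\quad(\forall u\in Y(V))\quad\langle w'-w\mid u\rangle\geq0. \tag{3.12}$$

Choose $\eta>0$ so that the closed $\mathsf d$-ball with center $w$ and radius $\eta$ lies in $V$ and does not contain $W$. Take $p_k\to+\infty$ with $x_{p_k}\rightharpoonup w$ and $\mathsf d(x_{p_k},w)<\eta$. Let $q_k$ be the first integer after $p_k$ such that $\mathsf d(x_{q_k},w)\geq\eta$. This defines a passage in $V$. After extracting a subsequence, $x_{q_k}\rightharpoonup w'\in W$. By (3.7), $x_{q_k-1}\rightharpoonup w'$ as well. Hence $\mathsf d(w',w)=\eta$, and (3.12) follows from (3.10).

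*Step 5: conclusion.* The set $W\cap K$ is strongly compact, since $W$ is bounded and strongly closed.

Assume first that $W\subset K$. Then $\|\cdot-s\|$ attains its maximum on $W$ at some point $w$. Take $w'$ as in (3.12) with $V=V_w$. By (3.11),

$$\|w'-s\|^2=\|w-s\|^2+2\langle w'-w\mid w-s\rangle+\|w'-w\|^2>\|w-s\|^2,$$

which is impossible.

Assume now that $W\not\subset K$. Then $W\smallsetminus K$ is a nonempty relatively open subset of the compact metric space $(W,\mathsf d)$. Let $(U_m)_{m\in\mathbb N}$ be a base of open sets of $X$, and set

$$Z_m=Y(U_m)\cap\big(-Y(U_m)\big)\quad\text{and}\quad W_m=W\cap U_m\cap(s+Z_m).$$

Each $Z_m$ is a closed vector subspace. If $w\in W\smallsetminus K$ and $w\in U_m\subset V_w$, then (3.11) shows that $w\in W_m$. Thus the sets $(W_m)_{m\in\mathbb N}$ cover $W\smallsetminus K$.

By Baire's theorem, there exist $m$ and an open set $V$ such that $W\cap V$ is nonempty and contained in the weak closure of $W_m$. In particular, $V$ meets $W_m$. After replacing $V$ by $V\cap U_m$, we therefore have

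$$V\subset U_m\quad\text{and}\quad\varnothing\neq W\cap V\subset s+Z_m.$$

Take $w\in W\cap V$ and $w'$ as in (3.12). Then $w-w'\in Z_m\subset Y(U_m)\subset Y(V)$, whence $-\|w'-w\|^2\geq0$. This contradicts $w'\neq w$. We conclude that $W$ is a singleton.

(iv): Suppose that $x\notin S_i$ and apply Step 2 with $w=x$. Since $x_n\in V$ for all large $n$, (3.9) gives $\sum_n\tau_n(\{i\})<+\infty$. $\square$

**Remark 3.5** The proof draws on several earlier ideas.

(i) Displacements made by a subfamily of subspaces are orthogonal to its intersection. This observation underlies [2], and internal points serve a similar purpose in [15]. Step 3 is a local version of it.

(ii) Step 2 is in the spirit of [1].

(iii) The use of a weak cluster point of maximal norm, in the first half of Step 5, is due for products of projectors to Borodin and Kopecká [7].

To our knowledge, the domination condition and the category argument are new. They take the place of the usual induction on the number of sets, which is unavailable for infinite families.

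### 3.3 Special cases

The first corollary places no restriction on the nonaffine sets.

**Corollary 3.6** *Let $(x_n)_{n\in\mathbb N}$ be an orbit of Algorithm 3.1 that satisfies (3.2) and Condition 3.3(i)&(ii). Let $F\subset I$ be a finite, possibly empty, set such that the sets $(S_i)_{i\in F}$ are affine. Suppose that the following hold for every $i\in I$.*

(a) *The index $i$ is activated infinitely often.*

(b) *There exists $M_i$ such that every interval on which $i$ is not activated contains at most $M_i$ integers $n$ with $\Lambda_n\not\subset F$.*

*Then $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $S$.*

*Proof.* Use the counting clock and $K=\varnothing$. Cutting an interval $\Delta$ at the activations of $i$ gives

$$\tau(I\smallsetminus F,\Delta)\leq(M_i+1)\big(1+\tau(\{i\},\Delta)\big).$$

Given $D\neq\varnothing$, pick $i\in D$. Then $G=\{i\}\cup(D\cap F)$ dominates $E=D\cup(I\smallsetminus F)$. Since $I\smallsetminus E\subset F$, this set is balanced by Proposition 2.4(ii)(a). Now apply Theorem 3.4. $\square$

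For $F=\varnothing$, hypothesis (b) is (1.4), and we recover [6, Theorem 3.3(vi)]. For $F=I$, hypothesis (b) is void, and we obtain an extrapolated block-iterative form of the Amemiya–Ando theorem. In between, any number of steps on the subspaces $(S_i)_{i\in F}$ may be inserted, in any order, between the iterations of a control that satisfies (1.4).

Under a qualification, the steps on nonaffine sets need not be counted either.

**Corollary 3.7** *Consider an orbit of Algorithm 3.1 that satisfies Condition 3.3(i)&(ii), and one of its clocks. Let $I_0\subset I$ be a possibly empty set such that $\{i\}$ dominates $I$ for every $i\in I_0$. Suppose that every $D\subset I\smallsetminus I_0$ is dominated by a finite subset of $D$, and that one of the following holds.*

(a) *Every $J$ such that $I_0\subset J\subset I$ is balanced.*

(b) *$S_{I_0}$ is boundedly compact, as is the case when $\dim\mathcal H<+\infty$.*

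(c) *$I\smallsetminus I_0$ is finite, the sets $(S_i)_{i\in I\smallsetminus I_0}$ are affine of finite codimension, and $S\cap\operatorname{qri}S_{I_0}\neq\varnothing$.*

*Then the orbit converges weakly. Its limit is in $S$ if $\sum_n\tau_n(\{i\})=+\infty$ for every $i\in I$.*

*Proof.* By Proposition 2.4(iii), (c) implies (a). Take $K=\varnothing$ in case (a) and $K=S_{I_0}$ in case (b). If $D$ contains an index $i\in I_0$, take $G=\{i\}$ and $E=I$. Otherwise, take $E=D$ and a finite set $G\subset D$ that dominates $D$. Then (3.6) holds and Theorem 3.4 applies. $\square$

For finite families, no condition on the control or on the weights remains.

**Corollary 3.8** *Let $I$ be finite. Suppose that $\dim\mathcal H<+\infty$ or that the sets $(S_i)_{i\in I}$ have a common internal point. Then every orbit of Algorithm 3.1 that satisfies Condition 3.3(i)&(ii) converges weakly. Its limit is in $S$ if*

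$$(\forall i\in I)\quad\sum_{n\,:\,\mathrm i(n)=i}\rho_n+\sum_{n\,:\,i\in I_n}\rho_n\min\{1,\mu_n\omega_{i,n}\}=+\infty. \tag{3.13}$$

*Proof.* Apply Corollary 3.7 with $I_0=\varnothing$ and the weighted clock, and use Proposition 2.4(ii)(d). $\square$

If $\inf_n\rho_n>0$ and $\inf_n\mu_n>0$, then (3.13) follows from (1.5), where $\omega_{i,n}=0$ for $i\notin I_n$.

Finite domination also yields strong convergence when all subfamilies are regular. For sequential relaxed projections onto finitely many sets, such a result is due to Bauschke [3]. We denote by $d_C$ the distance to a set $C$.

**Proposition 3.9** *Suppose that, for every $J\subset I$ and every bounded sequence $(y_k)_{k\in\mathbb N}$ in $\mathcal H$,*

$$\big[\,(\forall i\in J)\ \ d_{S_i}(y_k)\to0\,\big]\quad\Rightarrow\quad d_{S_J}(y_k)\to0. \tag{3.14}$$

*Let $(x_n)_{n\in\mathbb N}$ be an orbit of Algorithm 3.1 in which every $T_{i,n}$ is $P_i$ and $\sup_n\rho_n<2$. If it has a finitely dominated clock such that $\sum_n\tau_n(\{i\})=+\infty$ for every $i\in I$, then it converges strongly to a point in $S$.*

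*Proof.* Call $J\subset I$ *attained* if there is a subsequence of the orbit along which $d_{S_i}\to0$ for every $i\in J$. By a diagonal argument, $J$ is attained whenever all its finite subsets are. Zorn's lemma thus provides a maximal attained set $J$. By (3.14), $d_{S_J}(x_{p_k})\to0$ for some subsequence $(x_{p_k})$.

Suppose that $D=I\smallsetminus J\neq\varnothing$, and let $G$ be a nonempty finite subset of $D$ that dominates $D$. We have $d_{S_i}(x_n)\leq\sqrt2\,\xi_{i,n}$ for $i\in\Lambda_n$. By maximality of $J$, there is therefore $\eta>0$ such that $\xi_{i,n}\geq\eta$ whenever $n$ is large, $d_{S_J}(x_n)<\eta$, and $i\in G\cap\Lambda_n$. Hence (3.4) and (3.7) give

$$\sum_{n\,:\,d_{S_J}(x_n)<\eta}\tau_n(G)<+\infty.$$

Since $\sum_n\tau_n(G)=+\infty$, there is a first integer $q_k\geq p_k$ with $d_{S_J}(x_{q_k})\geq\eta$. By (3.5), the numbers $\tau(D,\{p_k,\dots,q_k-1\})$ are bounded. Apply (3.8) with $E=D$ and with the bounded sequence of points $y=P_{S_J}x_{p_k}$. This gives $d_{S_J}(x_{q_k})\to0$, a contradiction.

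Thus $J=I$ and $d_S(x_{p_k})\to0$. By Theorem 3.4(i), $\|x_n-x_{p_k}\|\leq2d_S(x_{p_k})$ for $n\geq p_k$. The orbit is therefore a Cauchy sequence, and its limit is in $S$. $\square$

### 3.4 On Condition 3.3

Condition 3.3(i) cannot be omitted. If $\mathcal H=\mathbb R$ and every set is $\{0\}$, then $x_{n+1}=(1-\rho_n)x_n$. This sequence diverges when $x_0\neq0$, every $\rho_n$ exceeds 1, and $\sum_n(2-\rho_n)<+\infty$.

Condition 3.3(ii) holds for projectors, for firmly nonexpansive operators that do not depend on $n$, and for resolvents with parameters bounded away from 0. It also holds for subgradient projectors of continuous convex functions that are bounded on bounded sets [6, Proposition 3.7].

The geometric part of Condition 3.3(iii) was addressed in Proposition 2.4. The next examples concern the counting clock.

**Example 3.10**

(i) Partition $I$ into finitely many classes. Suppose that each class satisfies (1.4) along the subsequence of iterations that activate it. The classes may be interlaced arbitrarily, as when finitely many processors run through their own lists at unrelated speeds. Every $D$ is dominated by a set that contains one index of $D$ from each class meeting $D$. Hence the clock is finitely dominated.

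(ii) Let $I=\mathbb N$, $\mathrm i(n)\equiv0$, and $I_n=\{1,\dots,m_n\}$, where $(m_n)_{n\in\mathbb N}$ is any sequence of strictly positive integers. Every nonempty $D$ is dominated by $\{\min D\}$, although all the indices $i\geq2$ may have unbounded waiting times.

(iii) Let $I=\mathbb N$, $\mathrm i(n)\equiv0$, and let the blocks be singletons that run through $1;\,1,2;\,1,2,3;\dots$ Then $\mathbb N\smallsetminus\{0\}$ is dominated by none of its finite subsets.

Finally, the divergence hypothesis in Theorem 3.4(iv) is needed. Let $i\notin I'$, $\mathcal H=\mathbb R$, $S_i=\{0\}$, $T_{i,n}=\operatorname{Id}/2$, and $\mu_n\equiv1$, and let all the other sets be $\mathbb R$. Then $x_{n+1}=(1-\theta_n(\{i\})/2)x_n$. If $x_0\neq0$ and $\sum_n\theta_n(\{i\})<+\infty$, the limit is not in $S_i$.

## 4 Affine families

By Corollary 3.7(a) with $I_0=\varnothing$, finite domination is sufficient for weak convergence when all the sets are affine. We now establish the converse, for both clocks.

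### 4.1 Divergent orbits

**Theorem 4.1** *Let $I'$ be finite, fix a control $(\mathrm i(n),I_n)_{n\in\mathbb N}$, and consider either of the following settings.*

(a) $\tau_n=\nu_n$.

(b) *The weights $(\omega_{i,n})$ and the relaxations $(\rho_n)$ are prescribed as well, $\mu_n\equiv1$, and $\tau_n=\theta_n$.*

*Suppose that $(\tau_n)_{n\in\mathbb N}$ is not finitely dominated. Then there exist closed vector subspaces $(S_i)_{i\in I}$ of $\ell^2$ and an orbit of Algorithm 3.1 with the prescribed data that does not converge weakly.*

*The operators $T_{i,n}$ of this orbit are linear and firmly nonexpansive and, for each $i$, they equal $P_i$ for all large $n$. In particular, Condition 3.3(ii) holds. In setting (a), $\rho_n\equiv\mu_n\equiv1$ and all the weight is placed on a largest residual, so that (3.2) holds.*

*Proof.* Let $D$ be dominated by none of its finite subsets. Since $I'$ is finite, subadditivity shows that $D\smallsetminus I'$ has the same property. We may thus assume that $D\cap I'=\varnothing$.

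*Step 1: choice of intervals.* Let $G\subset D$ be finite, let $\eta>0$ and $M>0$, and let $N\in\mathbb N$. We claim that some interval $\Delta\subset[N,+\infty[$ satisfies $\tau(G,\Delta)\leq\eta$ and $\tau(D,\Delta)\geq M$.

Suppose not. Then $\tau(G,\Delta)\leq\eta$ implies $\tau(D,\Delta)\leq M+2N$ for every interval $\Delta$. Cut an arbitrary interval $\Delta$ from left to right, closing a piece as soon as the activity of $G$ on it exceeds $\eta$. There are at most $1+\tau(G,\Delta)/\eta$ pieces, and the activity of $D$ on each of them is at most $M+2N+2$. Hence $G$ dominates $D$, which is false.

The claim allows us to construct recursively disjoint intervals $\Delta_1,\Delta_2,\dots$, arranged in increasing order, such that the finite sets $G_k=D\cap\bigcup_{l<k}\bigcup_{n\in\Delta_l}I_n$ satisfy

$$\tau(G_k,\Delta_k)\leq2^{-k-4}\quad\text{and}\quad\tau(D,\Delta_k)\geq2^{k+9}+3. \tag{4.1}$$

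The sets $D_k=G_{k+1}\smallsetminus G_k$ are pairwise disjoint. Since $D\cap\Lambda_n\subset G_k\cup D_k$ for $n\in\Delta_k$, we have $\tau(D_k,\Delta_k)\geq2^{k+9}+2$. We can therefore split $\Delta_k$ into two consecutive intervals $\Delta_k^1$ and $\Delta_k^2$ such that

$$(\forall t\in\{1,2\})\quad\varphi_{k,t}=\frac{\pi}{2\,\tau(D_k,\Delta_k^t)}\leq\pi\,2^{-k-9}. \tag{4.2}$$

*Step 2: sets and operators.* Let $(e_k)_{k\geq0}$ be the standard basis of $\ell^2$. For $k\geq1$, let $Q_k$ be the projector onto $\operatorname{span}\{e_0,e_k,e_{k+1}\}$, and set

$$\Omega_{k,1}x=\langle x\mid e_k\rangle e_0-\langle x\mid e_0\rangle e_k,\qquad\Omega_{k,2}x=\langle x\mid e_0\rangle e_{k+1}-\langle x\mid e_{k+1}\rangle e_0.$$

For $i\notin\bigcup_kD_k$, let $S_i=\ell^2$ and $T_{i,n}=\operatorname{Id}$. For $i\in D_k$, let $S_i=\ker Q_k$ and

$$T_{i,n}=\begin{cases}\operatorname{Id}+\varphi_{k,t}\Omega_{k,t}-2\varphi_{k,t}^2Q_k,&\text{if }n\in\Delta_k^t;\\ \operatorname{Id}-Q_k=P_i,&\text{if }n>\max\Delta_{k+1};\\ \operatorname{Id}-2^{-n-6}Q_k,&\text{otherwise.}\end{cases} \tag{4.3}$$

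These operators are firmly nonexpansive, with fixed point set $S_i$. This is clear for the last two types. For the first type, drop the indices and set $R=\operatorname{Id}-T=2\varphi^2Q-\varphi\Omega$. Since $\Omega=Q\Omega Q$ is skew, $\|\Omega\|=1$, and $\varphi\leq1/2$,

$$\|Rx\|^2\leq(4\varphi^4+\varphi^2)\|Qx\|^2\leq2\varphi^2\|Qx\|^2=\langle x\mid Rx\rangle.$$

Thus $R$ and $T$ are firmly nonexpansive, and $\ker R=\ker Q$.

*Step 3: the orbit.* Let $x_0=e_1$. Since $S_{\mathrm i(n)}=\ell^2$ and $\mu_n=1$, the iteration reads $x_{n+1}=B_nx_n$, where

$$B_n=\operatorname{Id}+\rho_n\sum_{i\in I_n}\omega_{i,n}(T_{i,n}-\operatorname{Id})$$

is linear and nonexpansive.

In setting (a), take $\rho_n=1$ and give weight 1 to an index with largest residual. If $n\in\Delta_k$ and $I_n\cap D_k\neq\varnothing$, choose this index in $D_k$. This is possible because (4.1) forces $I_n\cap G_k=\varnothing$, so the operators of the block with indices outside $D_k$ are all equal to $\operatorname{Id}$. In both settings,

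$$(\forall n\in\Delta_k)\quad\rho_n\sum_{i\in D_k\cap I_n}\omega_{i,n}=\tau_n(D_k)\quad\text{and}\quad\rho_n\sum_{i\in G_k\cap I_n}\omega_{i,n}=\tau_n(G_k). \tag{4.4}$$

We compare the orbit with the unit vectors defined by $u_0=e_1$ and

$$u_{n+1}=\begin{cases}\exp\big(\tau_n(D_k)\varphi_{k,t}\Omega_{k,t}\big)u_n,&\text{if }n\in\Delta_k^t;\\u_n,&\text{if }n\notin\bigcup_k\Delta_k.\end{cases}$$

By (4.2), this sequence rotates from $e_k$ to $e_0$ during $\Delta_k^1$, and from $e_0$ to $e_{k+1}$ during $\Delta_k^2$. We bound $\sum_n\|B_nu_n-u_{n+1}\|$ by treating the three types of operators in (4.3) separately.

- Let $n\in\Delta_k^t$, and write $b=\tau_n(D_k)\leq2$, $\varphi=\varphi_{k,t}$, and $\Omega=\Omega_{k,t}$. By (4.4), the operators of the first type contribute
$$\big\|u_n+b\varphi\Omega u_n-2b\varphi^2u_n-\exp(b\varphi\Omega)u_n\big\|\leq\tfrac12b^2\varphi^2+2b\varphi^2\leq3b\varphi^2.$$
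The sum over $\Delta_k^t$ is at most $3\pi\varphi_{k,t}/2\leq2^{-k-5}$. The total over $k$ and $t$ is at most $1/16$.

- An operator of the second type has an index $i\in D_l$ and acts at a time $n>\max\Delta_{l+1}$. If $n\notin\bigcup_k\Delta_k$, then $u_n=e_k$ for some $k\geq l+2$, so $P_iu_n=u_n$. If $n\in\Delta_k$, then $i\in G_k$. By (4.1) and (4.4), the total contribution is at most $\sum_{k\geq1}2^{-k-4}=1/16$.

- The operators of the third type contribute at most $\sum_{n\geq0}2\cdot2^{-n-6}=1/16$.

Since $\|x_{n+1}-u_{n+1}\|\leq\|x_n-u_n\|+\|B_nu_n-u_{n+1}\|$, we obtain $\sup_n\|x_n-u_n\|\leq3/16$. But $\langle u_n\mid e_0\rangle$ takes each of the values 0 and 1 infinitely often. Hence $(x_n)_{n\in\mathbb N}$ does not converge weakly. $\square$

### 4.2 Characterization of the controls

Call an orbit of Algorithm 3.1 *admissible* if it satisfies (3.2) and Condition 3.3(i)&(ii).

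**Corollary 4.2** *Let $I'$ be finite and fix a control. The following statements are equivalent.*

(i) *The counting clock is finitely dominated.*

(ii) *In every Hilbert space, every admissible orbit with this control converges weakly, for every family in which all subsets of $I$ are balanced.*

(iii) *In every Hilbert space, every admissible orbit with this control converges weakly, for every family of closed affine subspaces with nonempty intersection.*

*If these statements hold and every index is activated infinitely often, then the limit in (ii) belongs to $S$ and the limit in (iii) is $P_Sx_0$.*

*Proof.* (i)$\Rightarrow$(ii): Corollary 3.7(a) with $I_0=\varnothing$. (ii)$\Rightarrow$(iii): Proposition 2.4(ii)(a). (iii)$\Rightarrow$(i): Theorem 4.1(a).

If every index is activated infinitely often, the limit $x$ is in $S$ by Theorem 3.4(iv). Suppose in addition that $S$ is affine, and let $s\in S$ and $u\in S-S$. Applying Theorem 3.4(i) to $s+tu$ for all $t\in\mathbb R$ gives $\langle x_{n+1}-x_n\mid u\rangle=0$. Thus $x-x_0\perp S-S$, that is, $x=P_Sx_0$. $\square$

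**Remark 4.3**

(i) The orbit in Theorem 4.1(a) is an orbit of [6, Algorithm 3.1] that satisfies [6, Condition 3.2(i)&(iii)]. Hence, for affine families, finite $I'$, and controls that activate every index infinitely often, finite domination is exactly the condition that can replace [6, Condition 3.2(ii)].

(ii) Necessity refers to the whole class of operators allowed in ③. We do not claim it for the method (1.2) alone, in which repeating a projector can destroy finite domination without affecting convergence.
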